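\documentclass[graybox]{svmult}

\usepackage{mathptmx}
\usepackage{amsmath,amssymb}

\begin{document}

\title*{On Sequential Designs for Recursive Residuals to Detect a Monotone Change by a Deadline}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\abstract{
A production period is inspected $n$ times. The mean quality is constant up to an unknown point and decreases afterwards. Bischoff compared designs for the recursive residual test by their power at the end of the period. We ask how soon after the change the alarm can be given if each design point may depend on the earlier observations and replications are allowed. For normal errors we determine the limit of what any design and any test can do, as first $n\to\infty$ and then the permitted delay tends to zero. Changes of a given shape with noncentrality $\lambda_j$ can be detected within delay $2^{-j}$, with power tending to one, if and only if $\sum_j e^{-\theta\lambda_j/2}<\infty$ for some $\theta<1$. Whenever this is possible, the unmodified recursive residual test achieves it with an explicit design, which works for all bounded monotone shapes and all error distributions with variance one. For delay $\Delta$ and noncentrality $\kappa\ln\ln(1/\Delta)$ the best limiting worst-case power at level $\alpha$ under normal errors is $\alpha+(1-\alpha)\min(1,\kappa/2)$.}

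\section{Introduction}
\label{sec:1}

A manufacturer who can afford $n$ inspections during a production period $[0,1]$ wants to learn of a loss of quality while there is still time to react. We describe the inspections by
\begin{equation}
Y_i=g(t_i)+\varepsilon_i,\qquad 0\le t_1\le\dots\le t_n\le 1,
\label{model}
\end{equation}
where $g$ is the unknown mean quality. The errors are iid with expectation $0$ and variance $1$, and their distribution does not depend on $n\ge2$. The null hypothesis says that $g$ is constant. Under the alternative $g$ equals an unknown constant $c_0$ up to an unknown change-point $t_0$ and then decreases.

Bischoff \cite{B16} studied the choice of design points for the test based on partial sums of recursive residuals. For a jump he proposed to take the fraction $e^{-1}$ of the observations at the beginning of the period and the others at its end. For a linear decrease he proposed a design that requires $t_0$ to be known. He also noted that the test may stop as soon as its boundary is crossed. A design concentrated at the two ends, however, cannot reveal a change until production is over. In this paper we determine how far the time of the alarm can be advanced by the choice of the design, when the position, the size and the shape of the change are all unknown.

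We require the alarm by the deadline $t_0+\Delta$ and measure the change by its noncentrality up to that time,
\begin{equation}
\lambda=n\int_{t_0}^{t_0+\Delta}(c_0-g(t))^2\,dt .
\label{lambda}
\end{equation}
Let the errors be normal, and let first $n\to\infty$ and then $\Delta\to0$. If the design is fixed in advance, the recursive residual test needs $\lambda$ to be at least of order $1/\Delta$, and every test needs the order $\ln(1/\Delta)$. We construct a sequential design for which the recursive residual test has power tending to one at $\lambda=\kappa\ln\ln(1/\Delta)$, for any given $\kappa>2$. We prove that no sequential design and no test can do this with $\kappa\le2$. Both facts are cases of a necessary and sufficient condition on $\lambda$ as a function of the dyadic delays $\Delta=2^{-j}$.

Partial sums of recursive residuals go back to Brown, Durbin and Evans \cite{BDE75}; for their limit theory see Sen \cite{S82}, Bischoff \cite{B16} and Evers \cite{E22}. For equidistant observations, the delay of cumulative sum tests was studied by Aue and Horv\'ath \cite{AH04}. The optimal delay in that setting contains a logarithmic factor; see Lai \cite{L98}, Yu et al.\ \cite{Y23} and Bastian and Kutta \cite{BK25}.

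The idea of sampling faster when the data look suspicious is due to earlier work in quality control, for instance Reynolds et al.\ \cite{R88} and Assaf \cite{A88}. Closest to our problem are Assaf, Pollak, Ritov and Yakir \cite{APRY93} and Yakir \cite{Y96}. The former showed that dynamic sampling permits a bounded expected delay together with a bound on the probability of a false alarm. The latter gave procedures for a shift of unknown size which are optimal up to a term $o(\ln(1/\alpha))$. Banerjee and Veeravalli \cite{BV14} and Lubenia and Banerjee \cite{LB26} tune the sampling to a least favourable alternative and let the false alarm rate tend to zero. Here the level is fixed, and one design has to serve changes of infinitely many orders of magnitude. To our knowledge the exact cost of this requirement has not been determined before. Iterated logarithms are known as a cost of adaptation in other testing problems; see Farrell \cite{F64} and Spokoiny \cite{S96}. In our problem the cost comes from the limited number of inspections, and the threshold is the same for every level.

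Section \ref{sec:2} introduces the power at a deadline and bounds it for fixed designs. Section \ref{sec:3} contains the sequential design, the lower bound and the exact results that follow from the two. The proofs are collected in Section \ref{sec:4}.

\section{Recursive Residuals and Deadlines}
\label{sec:2}

Let $U$ be a random variable, independent of the errors, which may be used for randomization. Put $\mathcal F_i=\sigma(U,Y_1,\dots,Y_i)$. A \emph{sequential design} consists of points $0\le t_1\le\dots\le t_n\le1$ such that $t_i$ is $\mathcal F_{i-1}$-measurable. It is \emph{fixed} if all $t_i$ are $\mathcal F_0$-measurable. As in \cite{B16}, any number of observations may be taken at one point.

A \emph{test} is a stopping time $N$ with values in $\{1,\dots,n,\infty\}$. The time of the alarm is $T=t_N$, where $t_\infty=\infty$. A design together with a test is called a \emph{procedure}. It has level $\alpha\in(0,1)$ if $P_g(T<\infty)\le\alpha$ for normal errors and every constant $g$.

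Write $\bar Y_i$ for the mean of the first $i$ observations. The recursive residuals of the constant regression model and their partial sums are
$$
e_i=\sqrt{\frac{i-1}{i}}\,(Y_i-\bar Y_{i-1}),\qquad S_i=e_2+\dots+e_i,\qquad 2\le i\le n .
$$
The \emph{recursive residual test} of \cite[Theorem 3]{B16} is
\begin{equation}
N=\min\{i: S_i<-c\sqrt{n-1}\},\qquad c=-\Phi^{-1}(\alpha/2).
\label{test}
\end{equation}
If $g$ is constant, the observations do not depend on the design, even if it is sequential. For normal errors the $e_i$ are then iid standard normal, so (\ref{test}) has level $\alpha$ by the reflection principle. For other errors its asymptotic size is $\alpha$ by the theorem just cited. Thus a sequential design requires no new critical value.

A \emph{shape} is a nondecreasing function $\psi:(0,1]\to[0,\infty)$ with $\int_0^1\psi^2=1$. For $\Delta\in(0,1/2]$ and $\lambda>0$ we consider the nonincreasing functions $g$ with
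\begin{equation}
g(t)=c_0\quad(0\le t\le t_0),\qquad
g(t_0+s\Delta)=c_0-\sqrt{\frac{\lambda}{n\Delta}}\;\psi(s)\quad(0<s\le1),
\label{alt}
\end{equation}
where $c_0\in\mathbb R$ and $t_0\in[0,1-\Delta]$. They satisfy (\ref{lambda}). Both local alternatives of \cite{B16} are of this form. A jump of height $\delta/\sqrt n$ has $\psi\equiv1$ and $\lambda=\delta^2\Delta$. A linear decrease with slope $-\delta/\sqrt n$ has $\psi(s)=\sqrt3\,s$ and $\lambda=\delta^2\Delta^3/3$.

For a sequence of procedures, one for each $n$, we put
$$
\pi_n(\psi,\Delta,\lambda)=\inf_{c_0,t_0}P_g(T\le t_0+\Delta),\qquad
\pi(\psi,\Delta,\lambda)=\liminf_{n\to\infty}\pi_n(\psi,\Delta,\lambda).
$$
The values of $g$ after the deadline do not affect these quantities. The procedures are not allowed to depend on $\Delta$.

For comparison we first state what fixed designs cannot do. Part b) is a version, for arbitrary fixed designs, of the logarithmic bound known from \cite{L98,Y23}.

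\begin{theorem}\label{thm:fixed}
Let the errors be normal, let $\psi$ be a shape and let the designs be fixed.
\begin{itemize}
\item[a)] The recursive residual test satisfies $\pi_n(\psi,\Delta,\lambda)\le\alpha+3\sqrt{\lambda\Delta}$.
\item[b)] Let $0<\kappa<2$. Every test of level $\alpha$ satisfies
$$
\pi_n(\psi,\Delta,\lambda)\le\alpha+(1-\alpha)\kappa/2+o(1)\qquad(\Delta\to0),
$$
uniformly in $n$ and in $\lambda\le\kappa\ln(1/\Delta)$.
\end{itemize}
\end{theorem}

In particular, at noncentralities of order $\ln\ln(1/\Delta)$ no fixed design has a limiting worst-case power above $\alpha$.

\section{Sequential Designs for Meeting Deadlines}
\label{sec:3}

Let $J$ be an infinite set of positive integers. For $j\in J$ we wish to detect changes of noncentrality $\lambda_j>0$ within the delay $2^{-j}$. Suppose that
\begin{equation}
\sum_{j\in J}e^{-\theta\lambda_j/2}<\infty\qquad\mbox{for some }\theta\in(0,1).
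\label{series}
\end{equation}
Fix such a $\theta$ and put
$$
q=\frac{1-\theta}{4},\qquad m_j=\big\lceil\sqrt{\lambda_j}\,\big\rceil,\qquad
a_j=C_0\big(e^{-\theta\lambda_j/2}+j^{-2}\big),
$$
where $C_0$ is chosen so that $\sum_{j\in J}a_j=q$. For $n\ge12$ let
$$
r=\lfloor(1-2q)n\rfloor-1,\qquad b_j=\lceil r2^{-j}/m_j\rceil,\qquad w_j=m_jb_j,\qquad A_j=\lfloor a_jn\rfloor .
$$
The design $\mathcal D$ is given by the following rules. For $n<12$ it is arbitrary.

\begin{enumerate}
\item Take $\lceil qn\rceil$ observations at $0$. Let $\hat c$ be their mean.
\item Take one \emph{routine observation} at each of the points $1/r,2/r,\dots,1$. For each $j\in J$ divide these observations into consecutive blocks of size $b_j$, and put
$$
Z_{jk}=\sqrt{b_j}\,(\hat c-\mbox{mean of block }k),\qquad Z_{jk}=0\mbox{ for }k\le0.
$$
If on completion of block $k$
$$
\sum_{l=k-m_j+1}^{k}Z_{jl}^2>(\theta+q)\lambda_j,
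$$
carry out a \emph{$j$-check} before moving on. Checks that are due at the same point are carried out in increasing order of $j$.
\item A $j$-check takes batches of $w_j$ new observations at the current point. With $V_l=\sqrt{w_j}\,(\hat c-\mbox{mean of batch }l)$, it ends at the first $l$ such that $V_1+\dots+V_l\le l$. All $j$-checks together may use $A_j$ observations. Once these are spent, the current $j$-check is broken off and later ones are omitted.
\item Any observations left at the end are taken at $1$.
\end{enumerate}

Only finitely many $A_j$ are positive, and the first three rules use at most $n$ observations. The statistics $Z_{jk}$ and $V_l$ serve only to place the design points. The decision is made by (\ref{test}), applied to all observations in the order in which they are taken. Before the change, checks are rare and short. After it, a check is likely to continue until its allowance is spent, and this drives the partial sums across the boundary.

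\begin{theorem}\label{thm:design}
Assume (\ref{series}) and use the recursive residual test with the design $\mathcal D$. For every shape $\psi$, every $\alpha$ and every error distribution with expectation $0$ and variance $1$ there are numbers $\eta_j\to0$ and $n_j$ such that
$$
\pi_n(\psi,\Delta,\lambda)\ge1-\eta_j\qquad\mbox{for } j\in J,\quad n\ge n_j,\quad 2^{-j-1}<\Delta\le2^{-j},\quad\lambda\ge\lambda_j .
$$
For normal errors one can take $n_j=3m_j2^j$.
\end{theorem}

The next result is a lower bound for all procedures. Its constant does not depend on the number of observations.

\begin{theorem}\label{thm:lower}
Let the errors be normal, let $\psi$ be a shape, and let $1<\rho<\theta$ and $\eta>0$. There is a constant $C=C(\psi,\rho,\theta,\eta)$ with the following property. If, for some $n$, a procedure of level $\alpha$ satisfies
$$
\pi_n(\psi,2^{-j},\lambda_j)\ge\alpha+\frac{1-\alpha}{\rho}+\eta
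$$
for all $j$ in a finite or infinite set $J$ of positive integers, then $\sum_{j\in J}e^{-\theta\lambda_j/2}\le C$.
\end{theorem}

Theorem \ref{thm:design} uses $\theta<1$, while Theorem \ref{thm:lower} concerns $\theta>1$. A further argument closes this gap.

\begin{theorem}\label{thm:iff}
Let the errors be normal. Fix $\alpha\in(0,1)$, a shape $\psi$, an infinite set $J$ of positive integers and numbers $\lambda_j>0$. The following statements are equivalent.
\begin{itemize}
\item[a)] Condition (\ref{series}) holds.
\item[b)] For some sequence of sequential designs the recursive residual test satisfies $\pi(\psi,2^{-j},\lambda_j)\to1$ as $j\to\infty$ in $J$.
\item[c)] Some sequence of procedures of level $\alpha$ satisfies $\pi(\psi,2^{-j},\lambda_j)\to1$ as $j\to\infty$ in $J$.
\end{itemize}
\end{theorem}

In this sense nothing can be gained by replacing the recursive residual test, or by knowing the shape. Note also that (\ref{series}) is unchanged when the $\lambda_j$ are permuted. The required noncentrality therefore depends on the number of orders of magnitude to be served and not on the lengths of the delays. If all small delays are to be served, we can give the best worst-case power explicitly.

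\begin{theorem}\label{thm:power}
Let the errors be normal, let $\psi$ be a shape and let $\kappa>0$. Then
$$
\sup\;\liminf_{\Delta\to0}\pi\big(\psi,\Delta,\kappa\ln\ln(1/\Delta)\big)=\alpha+(1-\alpha)\min(1,\kappa/2),
$$
where the supremum extends over all sequences of procedures of level $\alpha$. The limit $1$ is attained if and only if $\kappa>2$. In that case it is attained by the recursive residual test with a design that depends only on $\kappa$ and $n$.
\end{theorem}

Finally, we return to the two alternatives of \cite{B16}.

\begin{corollary}\label{cor}
Let the errors be normal. For a jump of height $\delta/\sqrt n$ and for a linear decrease with slope $-\delta/\sqrt n$ consider, respectively, the delays
$$
\Delta=\frac{\kappa\ln\ln\delta}{\delta^2}\qquad\mbox{and}\qquad
\Delta=\Big(\frac{3\kappa\ln\ln\delta}{\delta^2}\Big)^{1/3}.
$$
If $\kappa>2$, there is one sequence of designs for which the recursive residual test meets both deadlines with probability tending to one, uniformly in $c_0$ and $t_0\le1-\Delta$, as first $n\to\infty$ and then $\delta\to\infty$. With the same designs a jump of fixed height $\mu$ is reported within $\kappa\ln\ln n/(n\mu^2)$ with probability tending to one. If $\kappa\le2$, no sequence of procedures of level $\alpha$ meets either of the two displayed deadlines in this sense.
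\end{corollary}

By Theorem \ref{thm:fixed} a), the same test with any fixed design needs delays at least of order $\delta^{-1}$ and $\delta^{-1/2}$, respectively.

\section{Proofs}
\label{sec:4}

Throughout, $K=\psi(1)^2$. We begin with a bound for the trend of the partial sums which holds for every realization of the design. Put $d(t)=g(0)-g(t)$ and $d_i=d(t_i)$. By linearity $S_i=S_i^0-H_i$, where $S_i^0$ and $H_i$ are formed like $S_i$ from $(\varepsilon_l)$ and $(d_l)$, respectively.

\begin{lemma}\label{lem:trend}
If $g$ is nonincreasing, then $H_i\le\sum_{l\le i}d_l$. If, in addition, the first $n_0\ge1$ design points equal $0$, then $H_i\ge(n_0/n)\sum_{l\le i}d_l$. Moreover, $E\max_i|S_i^0|\le4\sqrt n$.
\end{lemma}

\begin{proof}
The $d_l$ are nonnegative and nondecreasing, so the term $\sqrt{(l-1)/l}\,(d_l-\bar d_{l-1})$ of $H_i$ is at most $d_l$. Under the additional assumption it vanishes for $l\le n_0$. For $l>n_0$ we have $d_l-\bar d_{l-1}\ge n_0d_l/(l-1)$, so the term is at least $n_0d_l/n$.

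By Doob's inequality the martingale $\sum_{l\le i}\sqrt{(l-1)/l}\,\varepsilon_l$ has an expected maximal modulus of at most $2\sqrt n$. The remaining part of $S_i^0$ is bounded by $\sum_{l=2}^n\sqrt{(l-1)/l}\,|\bar\varepsilon_{l-1}|$, whose expectation is at most $\sum_{l=2}^n l^{-1/2}\le2\sqrt n$.
\end{proof}

\begin{proof}[of Theorem \ref{thm:design}]
By (\ref{series}) we have $\lambda_j\to\infty$. It suffices to consider large $j\in J$. We omit the index $j$ from $m,b,w,A,Z$ and assume $n\ge3m2^j$. Then $r\ge n/3\ge m2^j$ and $a_jn\ge1$, so that
\begin{equation}
r2^{-j}\le w\le 2r2^{-j},\qquad A\ge a_jn/2 .
\label{sizes}
\end{equation}
All bounds below are uniform in $c_0,t_0,\Delta$ and $\lambda$.

We realize the experiment as follows. Independent errors are attached in advance to the observations of rules 1, 2 and 4, and an infinite sequence of independent errors is attached to each possible check. The choice of the error to be read next depends only on those already read. Hence the errors are iid in the order of reading, as (\ref{model}) requires. Each $j$-check that is due by rule 2 now has an \emph{unrestricted length}, possibly infinite, namely the number of observations it would take without the allowance $A$. These lengths are not affected by any other check.

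Call a point $t$ \emph{early} if $\sqrt w\,d(t)\le1/4$, and \emph{late} otherwise. Consider the events
\begin{align*}
\Omega_1&:\ \sqrt w\,|\hat c-c_0|\le1/4,\\
\Omega_2&:\ \mbox{the $j$-checks due at early points have total unrestricted length at most $A/2$},\\
\Omega_3&:\ \mbox{a $j$-check of infinite unrestricted length is due at some point $s\le t_0+\Delta$}.
\end{align*}
By Chebyshev's inequality and (\ref{sizes}), $P(\Omega_1^c)\le32\cdot2^{-j}/q\to0$.

\emph{Step 1: the event $\Omega_2$.} Let $\bar d^{\,l}$ be the mean of $d$ over block $l$, and let $\xi_l$ be the sum of the errors in this block divided by $\sqrt b$. Then
\begin{equation}
Z_l=\sqrt b\,(\hat c-c_0)+\sqrt b\,\bar d^{\,l}-\xi_l\qquad(l\ge1).
\label{Z}
\end{equation}
Condition on $\hat c$ and assume $\Omega_1$. Suppose that a block ends at an early point. Over the last $m$ blocks, the first two terms in (\ref{Z}) together form a vector of Euclidean norm at most $1/2$. So a check is due there with probability at most
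$$
p_j=P\Big(\|(\xi_1,\dots,\xi_m)\|>\sqrt{(\theta+q)\lambda_j}-1/2\Big).
$$
A standard normal vector in $\mathbb R^m$ has norm greater than $\sqrt m+x$ with probability at most $e^{-x^2/2}$, $x\ge0$. Since $m=o(\lambda_j)$, normal errors give, for large $j$,
\begin{equation}
p_j<e^{-(\theta+q/2)\lambda_j/2}.
\label{pj}
\end{equation}
For other errors (\ref{pj}) holds for $n\ge n_j$ by the central limit theorem. This is the only place where a larger $n_j$ is needed.

Condition also on the routine observations. In a check at an early point the variables $X_l=1-V_l$ are iid with variance $1$ and some mean $\mu\ge1/2$. The number of batches is $\tau=\min\{l:X_1+\dots+X_l\ge0\}$. For $\tau'=\min(\tau,k)$, Wald's identity gives
$$
\mu E\tau'=E\sum_{l\le\tau'}X_l\le E|X_{\tau'}|\le\Big(E\sum_{l\le\tau'}X_l^2\Big)^{1/2}=\big((1+\mu^2)E\tau'\big)^{1/2}.
$$
Letting $k\to\infty$ we get $E\tau\le1+\mu^{-2}\le5$. There are at most $r/b$ blocks. Hence, on $\Omega_1$, the total length in the definition of $\Omega_2$ has conditional expectation at most $(r/b)\,p_j\cdot5w=5mrp_j$. By Markov's inequality, (\ref{sizes}) and (\ref{pj}),
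$$
P(\Omega_1\setminus\Omega_2)\le20\,mp_j/a_j\le20\,C_0^{-1}m\,e^{-q\lambda_j/4}\to0 .
$$

\emph{Step 2: the event $\Omega_3$.} A block covers a time span $h=b/r$. By (\ref{sizes}) we have $mh\ge\Delta$ and $h\le4\Delta/m$. Let $s=kh$ be the last end of a block not exceeding $t_0+\Delta$. Put $d(t)=0$ for $t<0$ and $\bar d^{\,l}=0$ for $l\le0$. Monotonicity gives $\bar d^{\,l}\ge d((l-1)h)$, and therefore
$$
\sum_{l=k-m+1}^k b\,(\bar d^{\,l})^2\ \ge\ r\int_{(k-m-1)h}^{(k-1)h}d^2\ \ge\ r\int_{t_0}^{t_0+\Delta-2h}d^2\ \ge\ \frac rn\Big(1-\frac{8K}{m}\Big)\lambda .
$$
As $j\to\infty$ we have $m\to\infty$ and $r/n\to1-2q=\theta+2q$. Thus, for large $j$,
\begin{equation}
w\,d(s)^2\ \ge\sum_{l=k-m+1}^k b\,(\bar d^{\,l})^2\ \ge\ (\theta+3q/2)\lambda_j .
\label{signal}
\end{equation}
By (\ref{Z}), on $\Omega_1$ a check is due at $s$ unless the vector of the corresponding $\xi_l$ has norm at least
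$$
\big(\sqrt{\theta+3q/2}-\sqrt{\theta+q}\,\big)\sqrt{\lambda_j}-1/4 .
$$
The probability of this exception tends to zero, because the expected squared norm is at most $m=o(\lambda_j)$.

On $\Omega_1$ the variables $V_l$ of this check have conditional mean at least $1+x$, where $x=\sqrt{\theta\lambda_j}-5/4$, by (\ref{signal}). The unrestricted check can end only if, for some $l$, their $l$th centred partial sum is at most $-xl$. By the H\'ajek--R\'enyi inequality this has probability at most $x^{-2}\sum_l l^{-2}\le2/x^2$. Hence $P(\Omega_1\setminus\Omega_3)\to0$.

\emph{Step 3: the alarm.} On $\Omega_2\cap\Omega_3$ the actual $j$-checks spend all $A$ observations by the time $t_0+\Delta$, and at least $A/2$ of them are taken at late points. Let $i$ be the index of the last one. Lemma \ref{lem:trend} and (\ref{sizes}) give
$$
\frac{H_i}{\sqrt n}\ge\frac{qA}{8\sqrt{wn}}\ge\frac{q\,a_j2^{j/2}}{23}.
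$$
The right-hand side tends to infinity, since $a_j\ge C_0j^{-2}$. If nevertheless $T>t_0+\Delta$, then $\max_l|S_l^0|\ge H_i-c\sqrt n$. By Lemma \ref{lem:trend} and Markov's inequality the probability of this tends to zero.
\end{proof}

In the following three lemmas we prepare the lower bounds. From now on the errors are normal, and $P_0$ denotes the distribution for $g\equiv0$. The first lemma is a change of measure of the usual kind (compare \cite{L98}), stopped before the design has collected too much information. We say that an event is \emph{known at $t_0$} if it belongs to $\mathcal F_\tau$, where $\tau=\#\{i\ge1:t_i\le t_0\}$. Here $\tau$ is a stopping time because $t_{i+1}$ is $\mathcal F_i$-measurable.

\begin{lemma}\label{lem:measure}
Let $g$ be given by (\ref{alt}) with $c_0=0$, and consider the statistic
$$
R=\sum_{i\ge1:\ t_i\le t_0+\Delta}g(t_i)^2 .
$$
Let $L$ be known at $t_0$, let $v>0$ and $p>1$, and put $B=L\cap\{R>v\mbox{ or }T\le t_0+\Delta\}$. Then
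$$
P_g(T\le t_0+\Delta)\le1-P_0(L)+\big(e^{pv/2}P_0(B)\big)^{1-1/p}.
$$
\end{lemma}

\begin{proof}
Let $\sigma$ be the number of indices $i\ge1$ with $t_i\le t_0+\Delta$ and $\sum_{l=1}^ig(t_l)^2\le v$. These indices form an initial segment, and $\{\sigma\ge i\}\in\mathcal F_{i-1}$. So $\sigma$ is a stopping time, and $\sigma\ge\tau$. We have
$$
\{R>v\}=\{\sigma<n,\ t_{\sigma+1}\le t_0+\Delta\}\in\mathcal F_\sigma .
$$
On the complement of this event, $T\le t_0+\Delta$ is equivalent to $N\le\sigma$. Hence $B\in\mathcal F_\sigma$.

On $\mathcal F_\sigma$ the density of $P_g$ with respect to $P_0$ is
$$
\Lambda_g=\exp\Big(\sum_{i=1}^{\sigma}\big(g(t_i)Y_i-g(t_i)^2/2\big)\Big).
$$
Since $\Lambda_g^p\le e^{p(p-1)v/2}\Lambda_{pg}$ and $E_0\Lambda_{pg}=1$, H\"older's inequality yields $P_g(B)\le(e^{pv/2}P_0(B))^{1-1/p}$. On $\mathcal F_\tau$ the density is $1$, so $P_g(L)=P_0(L)$. Finally, $\{T\le t_0+\Delta\}\subset L^c\cup B$.
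\end{proof}

For a dyadic interval $I=((k-1)2^{-j},k2^{-j}]\subset(0,1]$ of length $|I|$ we define its \emph{sampling rate} $x(I)$ and a bounded transform of it:
$$
x(I)=\frac{\#\{i\ge1:t_i\in I\}}{n|I|},\qquad\varphi(I)=e^{-x(I)/2}.
$$
Given an integer $\ell\ge1$ and $\gamma>0$, we call $I$ \emph{irregular} if it contains a dyadic interval $I'$ with $|I'|\ge2^{-\ell}|I|$ and $|\varphi(I')-\varphi(I)|\ge\gamma$. The next lemma says that irregular intervals are scarce, even when all lengths are counted together. It is a martingale square function estimate. Arguments of this type were used for prediction problems by Drucker \cite{D13} and by Feige, Koren and Tennenholtz \cite{FKT17}.

\begin{lemma}\label{lem:irregular}
For every configuration of design points, the lengths of all irregular dyadic intervals add up to at most $2^\ell\ell^3\gamma^{-2}$.
\end{lemma}

\begin{proof}
Let $I_1,I_2$ be the halves of $I$ and put $D(I)=|\varphi(I_1)-\varphi(I_2)|$. The rate of $I$ is the mean of the rates of its halves, so $\varphi(I)^2=\varphi(I_1)\varphi(I_2)$. The numbers $F_j=\sum_{|I|=2^{-j}}|I|\varphi(I)^2$ lie in $[0,1]$ and consequently satisfy
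$$
F_{j+1}-F_j=\frac12\sum_{|I|=2^{-j}}|I|D(I)^2 .
$$
Hence $\sum_I|I|D(I)^2\le2$, where the sum extends over all dyadic intervals.

Passing from an interval $Q$ to one of its halves changes $\varphi$ by at most $D(Q)$. An irregular $I$ therefore contains a dyadic $Q$ with $|Q|\ge2^{1-\ell}|I|$ and $D(Q)\ge\gamma/\ell$. For this $Q$ we have $|I|\le2^{\ell-1}\ell^2\gamma^{-2}|Q|D(Q)^2$. Each $Q$ arises from at most $\ell$ intervals $I$, and summation gives the claim.
\end{proof}

We now combine the two lemmas. A design that samples slowly just before the change has to speed up in order to meet the deadline. It must then also speed up with some probability under $P_0$, and this creates an irregular interval. For a given procedure put
$$
W_j(\rho)=\sum_{|I|=2^{-j}}|I|\,P_0\big(T=\infty,\ x(I)\le\rho\big).
$$
Markov's inequality, applied inside each dyadic interval of length $2^{-k}$, shows that
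\begin{equation}
W_j(\rho)\ge(1-\rho_0/\rho)\,W_k(\rho_0)\qquad(j\ge k,\ \rho>\rho_0>0).
\label{markov}
\end{equation}

\begin{lemma}\label{lem:key}
Let $0<\rho<\theta$. There are constants $C_1,\beta>0$, depending only on $\psi,\rho,\theta$, with the following property. For every $n$ and every procedure there are numbers $u_j\ge0$ with $\sum_{j\ge1}u_j\le C_1$ such that
$$
\pi_n(\psi,2^{-j},\lambda)\le1-W_{j-1}(\rho)+2\big(e^{\theta\lambda/2}u_j\big)^\beta\qquad(j\ge1,\ \lambda>0).
$$
\end{lemma}

\begin{proof}
Choose $\rho'>\rho$, $p>1$ and $m=2^{\ell-1}$ with $p\rho'(1+K/m)\le\theta$. Put $\beta=1-1/p$ and $\gamma=(e^{-\rho/2}-e^{-\rho'/2})/3$. Irregularity refers to these values of $\ell$ and $\gamma$.

Let $\Delta=2^{-j}$, and let $I$ be a dyadic interval of length $2\Delta$ with left half $I_1$ and right half $I_2$. We take its midpoint as the change-point $t_0$. The event
$$
L=\{T>t_0,\ \varphi(I_1)\ge e^{-\rho/2}-\gamma\}
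$$
is known at $t_0$. It occurs whenever $T=\infty$, $x(I)\le\rho$ and $I$ is not irregular. Thus
$$
P_0(L)\ge P_0(T=\infty,\ x(I)\le\rho)-P_0(I\mbox{ irregular}).
$$
Suppose that $L$ occurs and $I$ is not irregular. Each of the $m$ dyadic subintervals $I'$ of $I_2$ of length $\Delta/m$ then satisfies $\varphi(I')\ge\varphi(I_1)-2\gamma\ge e^{-\rho'/2}$. So each contains at most $\rho'n\Delta/m$ design points, and
$$
R\le\frac{\rho'\lambda}{m}\sum_{k=1}^m\psi(k/m)^2\le\rho'\lambda(1+K/m)=:v .
$$
With this $v$, the event $B$ of Lemma \ref{lem:measure} has $P_0$-probability at most
$$
y_I=P_0(I\mbox{ irregular})+P_0(T\in I).
$$
We also have $P_0(I\mbox{ irregular})\le y_I^\beta$, because $\beta<1$. Lemma \ref{lem:measure} now gives
$$
\pi_n(\psi,2^{-j},\lambda)\le1-P_0(T=\infty,\ x(I)\le\rho)+2\big(e^{\theta\lambda/2}y_I\big)^\beta .
$$
Average over the intervals $I$ of length $2^{1-j}$ and apply Jensen's inequality. This proves the stated inequality with $u_j=\sum_{|I|=2^{1-j}}|I|y_I$. By Lemma \ref{lem:irregular},
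$$
\sum_{j\ge1}u_j\le2^\ell\ell^3\gamma^{-2}+\sum_{j\ge1}2^{1-j}=:C_1 .
$$
\end{proof}

\begin{proof}[of Theorem \ref{thm:lower}]
We have $W_0(1)=P_0(T=\infty)\ge1-\alpha$. So (\ref{markov}) gives $1-W_{j-1}(\rho)\le\alpha+(1-\alpha)/\rho$. For $j\in J$ Lemma \ref{lem:key} yields $e^{-\theta\lambda_j/2}\le(2/\eta)^{1/\beta}u_j$. The claim follows with $C=(2/\eta)^{1/\beta}C_1$.
\end{proof}

\begin{proof}[of Theorem \ref{thm:iff}]
By Theorem \ref{thm:design}, a) implies b), and b) clearly implies c). Assume c). The numbers $W_j(\rho)$ now depend on $n$, and we distinguish two cases.

\emph{Case 1:} $\limsup_nW_k(\rho_0)>0$ for some $k\ge0$ and $\rho_0\in(0,1)$. Choose $\rho_0<\rho<\theta<1$. By (\ref{markov}) there are $\eta>0$ and infinitely many $n$ such that $W_j(\rho)\ge2\eta$ for all $j\ge k$. Choose $j_0>k$ such that $\pi(\psi,2^{-j},\lambda_j)>1-\eta$ for all $j\in J$ with $j\ge j_0$.

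Let $J'$ be a finite set of such $j$. One of the above values of $n$ satisfies $\pi_n(\psi,2^{-j},\lambda_j)\ge1-\eta$ for all $j\in J'$. For this $n$, Lemma \ref{lem:key} gives
$$
\sum_{j\in J'}e^{-\theta\lambda_j/2}\le(2/\eta)^{1/\beta}C_1 .
$$
The bound does not depend on $J'$, so (\ref{series}) holds.

\emph{Case 2:} $W_j(\rho)\to0$ as $n\to\infty$ for all $j\ge0$ and $\rho\in(0,1)$. Fix $j\in J$ and put $\Delta=2^{-j}$. The rates of the $2^j$ dyadic intervals of length $\Delta$ add up to at most $2^j$. If one of them exceeds $2$, another is at most $1-2^{-j}$. Therefore
$$
P_0\Big(T=\infty,\ \max_{|I|=\Delta}x(I)>2\Big)\le2^jW_j(1-2^{-j})\to0\qquad(n\to\infty).
$$
For $0\le k\le2^j$ let $L_k$ be the event that $T>k\Delta$ and the first $k$ of these intervals have rates at most $2$. It is known at $k\Delta$, and $P_0(L_k)\ge1-\alpha-o(1)$ uniformly in $k$. The $L_k$ decrease, so $P_0(L_k\setminus L_{k+1})\le2^{-j}$ for some $k<2^j$.

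Apply Lemma \ref{lem:measure} with $t_0=k\Delta$, $L=L_k$, $v=2K\lambda_j$ and $p=2$. On $L_{k+1}$ we have $R\le v$ and $T>t_0+\Delta$. Hence $B\subset L_k\setminus L_{k+1}$, and
$$
\pi(\psi,2^{-j},\lambda_j)\le\alpha+e^{K\lambda_j}2^{-j/2}.
$$
The left-hand side tends to $1$, so $\liminf_{j\in J}\lambda_j/j>0$. Thus (\ref{series}) holds in this case too.
\end{proof}

\begin{proof}[of Theorem \ref{thm:power}]
Put $J=\{2,3,\dots\}$ and $\lambda_j=\kappa\ln\ln2^j$. Then $e^{-\theta\lambda_j/2}=(j\ln2)^{-\theta\kappa/2}$, so (\ref{series}) holds exactly for $\kappa>2$. Since $\kappa\ln\ln(1/\Delta)\ge\lambda_j$ for $\Delta\le2^{-j}$, the statements on the limit $1$ follow from Theorems \ref{thm:design} and \ref{thm:iff}. For $\kappa>2$ we denote the resulting design by $\mathcal D_\kappa$.

Let $\kappa<2$, $1<\rho<\theta=2/\kappa$ and $\eta>0$. Suppose that $\pi(\psi,2^{-j},\lambda_j)>\alpha+(1-\alpha)/\rho+\eta$ for all large $j$. Any finite number of these inequalities hold for $\pi_n$ with a common $n$. Theorem \ref{thm:lower} then implies that $\sum_j1/j$ converges, a contradiction. Letting $\rho\to2/\kappa$ and $\eta\to0$, we see that the supremum is at most $\alpha+(1-\alpha)\kappa/2$.

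For the reverse inequality let $\kappa\le2$ and $\rho>2/\kappa$. Identify the ends of $[0,1]$ and choose a uniformly placed arc $M$ of length $1/\rho$. Put
$$
z(t)=\rho\,|M\cap[0,t]|,\qquad z^{-1}(s)=\min\{t\in[0,1]:z(t)\ge s\}.
$$
Run $\mathcal D_{\rho\kappa}$, but observe at $z^{-1}(s)$ whenever it asks for the point $s$. For $\Delta<1/\rho$ the arc contains $[t_0,t_0+\Delta]$ with probability $1/\rho-\Delta$. On this event $g\circ z^{-1}$ is of the form (\ref{alt}), with the same shape, change-point $z(t_0)$, delay $\rho\Delta$ and noncentrality
$$
\rho\kappa\ln\ln(1/\Delta)\ge\rho\kappa\ln\ln(1/(\rho\Delta)).
$$
By Theorem \ref{thm:design} the recursive residual test of any level $\alpha'\in(0,\alpha)$ has limiting worst-case power at least $1/\rho$.

Now, independently of everything else and with probability $\alpha-\alpha'$, give the alarm at the first observation, which is taken at $0$. Otherwise use the test just described. This procedure has level $\alpha$ and limiting worst-case power at least $\alpha-\alpha'+(1-\alpha+\alpha')/\rho$. Let $\alpha'\to0$ and $\rho\to2/\kappa$.
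\end{proof}

\begin{proof}[of Corollary \ref{cor}]
For both displayed delays, $\lambda=\kappa\ln\ln\delta\sim\kappa\ln\ln(1/\Delta)$ as $\delta\to\infty$. If $\kappa>2$, apply Theorem \ref{thm:design} to $\mathcal D_{\kappa'}$ with $2<\kappa'<\kappa$. If $\kappa\le2$, choose $\delta_j\to\infty$ such that the delay equals $2^{-j}$. Then $\lambda_j\sim\kappa\ln j$, condition (\ref{series}) fails, and Theorem \ref{thm:iff} applies.

For a jump of fixed height $\mu$ put $\Delta=\kappa\ln\ln n/(n\mu^2)$ and define $j$ by $2^{-j-1}<\Delta\le2^{-j}$. For large $n$ we have $\lambda=\kappa\ln\ln n\ge\kappa'\ln\ln2^j$ and $n2^{-j}\ge\lambda/\mu^2\ge3m_j$. So the last assertion of Theorem \ref{thm:design} applies.
\end{proof}

\begin{proof}[of Theorem \ref{thm:fixed}]
We take $c_0=0$ and average over $t_0$, uniformly distributed on $[0,1-\Delta]$.

a) Put $X=(n-1)^{-1/2}\sum_{i:t_i\le t_0+\Delta}d_i$. Since $\int_0^1\psi\le1$, each design point contributes on average at most $2\sqrt{\lambda\Delta/n}$ to the sum. So the average of $X$ is at most $2\sqrt{2\lambda\Delta}$. By Lemma \ref{lem:trend}, an alarm by the deadline implies $\min_iS_i^0<(X-c)\sqrt{n-1}$. Given $U$ and $t_0$, the number $X$ is fixed, and this event has probability at most $2\Phi(X-c)\le\alpha+X$.

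b) Choose $\rho>1$ and $p>1$ with $p\rho\kappa<2$. For a fixed design $R$ is $\mathcal F_0$-measurable, and its average over $t_0$ is at most $\lambda/(1-\Delta)$. Apply Lemma \ref{lem:measure} with $v=\rho\lambda$ and $L=\{T>t_0,\ R\le v\}$. For small $\Delta$, Markov's inequality shows that the average of $P_0(L)$ is at least $(1-\alpha)\big(1-1/(\rho(1-\Delta))\big)$. The average of $P_0(B)\le P_0(t_0<T\le t_0+\Delta)$ is at most $2\Delta$. By Jensen's inequality,
$$
\pi_n(\psi,\Delta,\lambda)\le\alpha+\frac{1-\alpha}{\rho(1-\Delta)}+\big(2\Delta^{1-p\rho\kappa/2}\big)^{1-1/p}.
$$
Let first $\Delta\to0$ and then $\rho\to2/\kappa$.
\end{proof}

\end{document}
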